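# Federated Posterior Sampling in an Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated samplers such as FSGLD trade communication for local computation and likelihood surrogates. Existing bounds on their number of rounds grow with the condition number, which can be of the order of the number of observations. We determine the optimal number of rounds, up to logarithms, for Bayesian logistic regression in $d$ dimensions with a standard Gaussian prior and covariates in the unit ball. Our main result is that, for every data set, one posterior draw reduces to polylogarithmically many MAP fits. For parameters of norm $O(\sqrt d)$ and messages of polynomial size, this gives $\tilde O(d^{1/3})$ rounds under arbitrary heterogeneity and $\tilde O(\min\{\sqrt S,d^{1/3}\})$ rounds for $S$ IID clients. We also prove that no protocol does better, even if the model is well specified and local computation is unlimited.

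## 1 Introduction

Markov chain Monte Carlo methods consult the likelihood at every step, which is costly when the data stay with many clients. Distributed SGLD (Ahn et al., 2014) lets one client take many steps before handing the chain on, but these steps pull the chain towards that client's posterior. FSGLD (el Mekkaoui et al., 2021) counters the pull with *conducive gradients*, built from likelihood surrogates that are exchanged once.

The analysis of FSGLD draws a new client at every step, so it does not say how rare communication can be. Its authors suggest two ways forward: richer surrogates, and surrogates that are updated as the chain moves. Behind both lies one question. *If clients may use any surrogates and any amount of local work, how many rounds does a posterior draw require?*

We answer this question for logistic regression, the likelihood behind the metric learning experiment of that paper. We show that:

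i) sampling costs only polylogarithmically more rounds than optimization, whatever the condition number or heterogeneity (Theorem 1);

ii) updating Gaussian surrogates therefore suffices to reach the round counts below (Theorem 2);

iii) richer surrogates cannot improve these counts unless their size is comparable to that of the shards, up to factors polynomial in $d$ and $S$ (Theorem 3).

| Shards | Optimal number of rounds |
|---|---|
| Non-IID, $S\ge2$ | $\tilde\Theta(d^{1/3})$ |
| IID | $\tilde\Theta(\min\{\sqrt S,\ d^{1/3}\})$ |

The difficulty in i) is that an optimizer finds the mode, whereas a Gaussian surrogate must be fitted near the mean. We construct a convex function whose minimizer is close to the mean and whose Hessian is everywhere within a factor of two of the MAP objective's Hessian. A few MAP fits then locate the mean.

Section 2 fixes the setting, Section 3 describes the sampler, and Section 4 states the results. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the appendices.

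## 2 Background and notation

The data are $N$ pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, split into $S$ shards. With $a_i=y_ix_i$ and $\ell(t)=\log(1+e^{-t})$, the posterior is

$$\pi(\theta)\propto\exp\Big(-F(\theta)-\tfrac12\|\theta\|^2\Big),\qquad F(\theta)=\sum_{i=1}^N\ell(a_i^\top\theta).$$

The upper bounds use only the following properties of the loss (see Bach, 2010):

$$|\ell'|\le1,\qquad 0\le\ell''\le1,\qquad \ell''(t+u)\le e^{|u|}\ell''(t).\tag{1}$$

**Assumption 1.** Every covariate satisfies $\|x_i\|\le1$. The server knows a number $R\ge\sqrt d$ that bounds the norm of the posterior mode $\theta_{\rm MAP}$.

Thus each linear predictor has prior variance at most one. Since $\theta_{\rm MAP}=-\nabla F(\theta_{\rm MAP})$, the value $R=N+\sqrt d$ is always valid, and we assume $R$ is no larger. If the labels are generated by a parameter of norm $O(\sqrt d)$, the scale of a prior draw, then $R=\tilde O(\sqrt d)$ is valid with high probability (Appendix C).

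Given an accuracy $\epsilon\in(0,1)$, put $\Lambda=\log(4Nd/\epsilon)$. A tilde hides powers of $\Lambda$. A quantity is *polynomially bounded* if it is $e^{O(\Lambda)}$. It is *negligible* if it is at most $e^{-C\Lambda}$ for a constant $C$ that we may take as large as needed. We write $\|v\|_H^2=v^\top Hv$ and $[i]=\{1,\dots,i\}$.

### 2.1 Federated protocols

In one *round*, the server broadcasts a message and all clients reply simultaneously. The length of each reply is determined by the earlier communication. Computation and randomness are unrestricted.

The server finally outputs $\hat\theta$. The *error* is the total variation (TV) distance between $\pi$ and the law of $\hat\theta$ given the shards. For random shards, it is the expectation of this distance.

FSGLD is such a protocol: exchanging the surrogates takes one round, and so does each hand-off. Our protocols transmit real numbers using $O(\Lambda)$ bits, so their rounding errors are negligible.

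## 3 RFLD: Federated inference using recentered surrogates

The proximal sampler (Lee et al., 2021) reduces our task to drawing from densities

$$\nu\propto e^{-U},\qquad U(\theta)=F(\theta)+\tfrac\mu2\|\theta-c\|^2,$$

with $\mu$ of order $\Lambda$. Write $H(m)=\nabla^2U(m)$. Minimizing $U$ is a MAP fit under a shifted Gaussian prior. We let $\mathrm{Fit}(c)$ denote any routine that returns this minimizer with negligible error.

Under $\nu$, all $N$ linear predictors stay within a small constant of their means with high probability. By (1), the Gaussian surrogate with precision $H(m)$ is then a good preconditioner, provided $m$ is within a small constant of the mean of $\nu$. Strong convexity only places the mode within $\sqrt{d/\mu}$ of the mean, so we need a better center.

### 3.1 Choice of the center $m$

Consider $k$ independent draws from $\nu$ and condition on their average being $m$. Their offsets from $m$ lie in

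$$\mathcal Z_k=\Big\{z\in(\mathbb R^d)^k:\ \sum_jz_j=0\Big\}$$

and have density $\nu_m(z)\propto\exp(-\sum_jU(m+z_j))$. The average itself has density proportional to $e^{-k\Phi}$, where

$$\Phi(m)=-\frac1k\log\int_{\mathcal Z_k}\exp\Big(-\sum_{j=1}^kU(m+z_j)\Big)\,dz.$$

The offsets are exchangeable and sum to zero, so *each has mean zero, wherever $m$ is*. The surrogate at $m$ is therefore always suitable for sampling $\nu_m$. One such sample estimates the gradient of $\Phi$, because

$$\nabla\Phi(m)=\mathbb E_{\nu_m}g(z),\qquad g(z)=\frac1k\sum_j\nabla U(m+z_j).$$

We minimize $\Phi$ by mirror descent, with $U$ itself as the mirror map. The step $\nabla U(m^+)=\nabla U(m)-g/3$ is exactly one MAP fit.

Algorithm 1 gives the resulting method, *recentered federated Langevin dynamics* (RFLD). The routine $\mathrm{Local}(m,\mathcal Z_k)$ samples $\nu_m$, and $\mathrm{Local}(m,\mathbb R^d)$ samples $\theta-m$ for $\theta\sim\nu$. In both, the server runs a Langevin chain under the Gaussian surrogate. The clients return gradient corrections along the entire path, and the server reruns the chain with the same noise (Appendix B.2).

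> **Algorithm 1: RFLD**
>
> **Given:** $\mu=C_0\Lambda$, $\ \beta=\epsilon/(C_1\mu\Lambda^2)$, $\ k=\lceil128d/\beta\rceil$.
>
> Draw $\theta\sim\mathcal N(0,I)$. Repeat $\lceil2\mu\Lambda\rceil$ times:
>
> 1. Draw $y\sim\mathcal N(\theta,I/(\mu-1))$ and set $c=(1-1/\mu)y$. This defines $U$.
> 2. Set $m\leftarrow\mathrm{Fit}(c)$.
> 3. Repeat $\lceil12\Lambda\rceil$ times: draw $z\leftarrow\mathrm{Local}(m,\mathcal Z_k)$, then set $m\leftarrow\mathrm{Fit}\big(c+(\nabla U(m)-g(z)/3)/\mu\big)$.
> 4. Set $\theta\leftarrow m+\mathrm{Local}(m,\mathbb R^d)$.
>
> **Return** $\theta$.

Here $C_1$ is a large constant, and $C_0$ is then chosen large enough that

$$\mu\ge1800,\qquad N^2k\,e^{-\mu/200}\le\beta^2/8.\tag{2}$$

## 4 Analysis

### 4.1 Convergence of RFLD

The first lemma says that $\Phi$ and $U$ have the same geometry on all of $\mathbb R^d$.

**Lemma 1.** *For every $m$,*

$$\tfrac12H(m)\preceq\nabla^2\Phi(m)\preceq2H(m),\qquad \mathrm{Cov}_{\nu_m}(g)\preceq\tfrac2kH(m).$$

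*The minimizer $m^\star$ of $\Phi$ satisfies $\|m^\star-\mathbb E_\nu\theta\|^2\le2/\mu$ and $U(m^\star)-\min U\le d$.*

The next two lemmas concern the inner steps. In both, the inputs are polynomially bounded.

**Lemma 2.** *$\mathrm{Local}(m,\mathcal Z_k)$ can be implemented with TV error $\beta$ in $O(\Lambda)$ rounds, with messages of $\tilde O(d^4/\epsilon^4)$ bits. The same holds for $\mathrm{Local}(m,\mathbb R^d)$ if $\|m-\mathbb E_\nu\theta\|\le1/10$.*

**Lemma 3.** *With probability $1-O(\Lambda\beta)$, Step 3 ends with $\|m-\mathbb E_\nu\theta\|\le1/10$, and every minimizer it requests lies within $2\sqrt d$ of $\arg\min U$.*

**Theorem 1 (Sampling from MAP fits).** *Under Assumption 1, for every data set and every partition, RFLD has error at most $\epsilon$. It makes $O(\Lambda^3)$ calls to $\mathrm{Fit}$ and uses $O(\Lambda^4)$ further rounds, with messages of $\tilde O(d^4/\epsilon^4)$ bits. The routine $\mathrm{Fit}$ only needs to be correct when the requested minimizer has norm at most $R'=O(\Lambda^2R)$.*

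Any round bound for these MAP fits thus becomes a round bound for posterior sampling. Combining this with known optimization methods gives the following.

**Theorem 2 (Rounds that suffice).** *Under Assumption 1, error $\epsilon$ is attained in*

1. *$\tilde O(R^{2/3})$ rounds for arbitrary shards;*
2. *$\tilde O(\min\{\sqrt S,R^{2/3}\})$ rounds if the shards have equal size and are IID, or form a uniformly random split of a fixed data set.*

*Apart from the $O(\Lambda^4)$ rounds of Theorem 1, all messages have $\tilde O(d^2)$ bits.*

**Remark 1 (Other likelihoods and scales).** The proofs apply unchanged when each observation has its own loss satisfying (1). If $\|x_i\|\le\sigma$ with $\sigma>1$, multiplying $\mu$ by $\sigma^2$ gives the reduction with $\tilde O(\sigma^2)$ fits.

### 4.2 Limits of delayed communication

**Theorem 3 (Rounds that are necessary).** *There are constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, $S\ge2$, $B\ge1$, $n\ge BS^4d^5$ and $N=nS$. Consider any protocol with $r\ge1$ rounds in which each client holds $n$ observations and uploads at most $B$ bits in total.*

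1. *Suppose $r\le c_0d^{1/3}/\log^2N$. Then there are a parameter $\theta^\ast$ with $\|\theta^\ast\|\le\sqrt d$ and laws $\mathcal P_1,\dots,\mathcal P_S$ on the unit ball for which the error is at least $0.9$. Here client $s$ draws its covariates independently from $\mathcal P_s$, and labels follow the logistic model with parameter $\theta^\ast$.*
2. *If also $r\le c_0\sqrt S/\log^2N$, one can take $\mathcal P_1=\dots=\mathcal P_S$.*

The proof hides a path among many decoy paths, with one covariate vector for each edge. A posterior draw is large in the direction of the path's last vertex. Although many clients hold each edge, one round reveals only logarithmically many new edges of the path.

**Corollary 1.** *Fix $\epsilon<0.9$ and a sufficiently large constant $C$. Allow messages of $b=(d\log N)^C$ bits, and let $S\ge2$ clients each hold $n\ge bS^4d^6$ observations from a logistic model with $\|\theta^\ast\|\le\sqrt d$. The optimal worst-case number of rounds is $\tilde\Theta(d^{1/3})$ for non-IID clients and $\tilde\Theta(\min\{\sqrt S,d^{1/3}\})$ for IID clients.*

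**Remark 2 (The price of heterogeneity).** With two clients, heterogeneity raises the cost from polylogarithmic to about $d^{1/3}$ rounds. Once $S\ge d^{2/3}$, IID data are as hard in the worst case as non-IID data.

## 5 Related work

**Federated and parallel MCMC.** Plassier et al. (2023) analyze federated Langevin methods with local steps. Liang et al. (2026) obtain Wasserstein error $\epsilon$ in $\tilde O((d/\epsilon^2)^{1/3})$ rounds, with the smoothness and strong convexity parameters treated as constants. These bounds are polynomial in the condition number, which can be of order $N$ here, so their exponent $1/3$ has a different origin from ours. Parallel samplers based on Picard iteration (Shen and Lee, 2019; Anari et al., 2024) also depend polynomially on the condition number. Lemma 2 uses their iteration. Dogariu (2026) studies lower bounds for parallel sampling.

**Sampling by optimization.** Perturbed MAP estimates give exact draws for Gaussian models (Papandreou and Yuille, 2010). The function $\Phi$ is a coarse-grained Hamiltonian in the sense of Grunewald et al. (2009). Lemma 3 follows the relative smoothness analysis of Lu et al. (2018). Our contribution is the global comparison in Lemma 1 and the reduction it permits.

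**Distributed optimization.** The optimizers in Theorem 2 are not new. The exponent $2/3$ comes from ball acceleration (Carmon et al., 2020, 2021). The rate $\sqrt S$ follows distributed SVRG (Lee et al., 2017), and reusing samples after perturbing the iterates is an idea of Jin et al. (2025).

**Communication lower bounds.** The multi-round bounds of Arjevani and Shamir (2015) and Woodworth et al. (2021) restrict the operations available to clients. Dagan and Feldman (2020) treat non-interactive protocols. Our construction combines the chains of Nemirovski (1994) with pointer chasing (Nisan and Wigderson, 1993), which Chakrabarti et al. (2008) studied under random partitions. It uses the product structure of transcripts as in Braverman et al. (2016). The additional difficulty is that IID clients share most of the pointers.

## 6 Conclusion

For Bayesian logistic regression at unit scale, a posterior draw needs only polylogarithmically more rounds than a MAP fit, and the resulting round counts are optimal. Updating simple surrogates attains them, and richer surrogates of polynomial size cannot improve them.

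These results are theoretical. We have not optimized the constants or message sizes, and we report no experiments. The hard instances are nearly separable, and their covariate laws depend on $\theta^\ast$. The optimal number of rounds for much wider priors, and for models such as neural networks, remains open.

## References

- Ahn, Shahbaba, Welling (2014). Distributed stochastic gradient MCMC. *ICML*.
- Anari, Chewi, Vuong (2024). Fast parallel sampling under isoperimetry. *COLT*.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
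- Carmon, Jambulapati, Jiang, Jin, Lee, Sidford, Tian (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Carmon, Jambulapati, Jin, Sidford (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*.
- Chakrabarti, Cormode, McGregor (2008). Robust lower bounds for communication and stream computation. *STOC*.
- Chen, Chewi, Salim, Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Dagan, Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Dogariu (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- el Mekkaoui, Mesquita, Blomstedt, Kaski (2021). Federated stochastic gradient Langevin dynamics. *UAI*. arXiv:2004.11231.
- Grunewald, Otto, Villani, Westdickenberg (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. IHP Probab. Stat.*
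- Jin, Karmarkar, Sidford, Wang (2025). Reusing samples in variance reduction. arXiv:2509.02526.
- Johnson, Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Lee, Lin, Ma, Yang (2017). Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*.
- Lee, Shen, Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Liang, Wang, Lin, Song (2026). Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.
- Lu, Freund, Nesterov (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*
- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
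- Papandreou, Yuille (2010). Gaussian sampling by local perturbations. *NeurIPS*.
- Plassier, Durmus, Moulines (2023). Federated averaging Langevin dynamics: toward a unified theory and new algorithms. *AISTATS*.
- Schmidt, Le Roux, Bach (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*.
- Shen, Lee (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.
- Vempala, Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
- Woodworth, Bullins, Shamir, Srebro (2021). The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.

## A Background results

In (F1)–(F3), $p\propto e^{-V}$ is a density on a $D$-dimensional Euclidean space, with $\nabla^2V\succeq\alpha I$.

**(F1)** The following inequalities are standard (Bakry et al., 2014).

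- (a) If $f$ is 1-Lipschitz, then $\mathbb E_pe^{\lambda(f-\mathbb E_pf)}\le e^{\lambda^2/(2\alpha)}$.
- (b) $\mathbb E_p\|x-\arg\min V\|^2\le D/\alpha$.
- (c) $\mathrm{KL}(q\|p)\le\frac1{2\alpha}\mathbb E_q\|\nabla\log(q/p)\|^2$.
- (d) $\mathrm{Var}_pf\le\mathbb E_p[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$ (Brascamp–Lieb).

**(F2)** (Vempala and Wibisono, 2019.) If $\nabla^2V\preceq\gamma I$ and $\eta\le\alpha/(4\gamma^2)$, the laws $q_t$ of the unadjusted Langevin chain with step $\eta$ satisfy

$$\mathrm{KL}(q_t\|p)\le e^{-\alpha\eta t}\mathrm{KL}(q_0\|p)+8\eta D\gamma^2/\alpha.$$

**(F3)** (Chen et al., 2022.) Draw $y\sim\mathcal N(x,hI)$, and then draw $x'$ with density proportional to $p(x')e^{-\|x'-y\|^2/(2h)}$. This step multiplies the KL divergence to $p$ by at most $(1+\alpha h)^{-2}$.

**(F4)** (Carmon et al., 2021, Theorem 1.) Let $f$ be convex and $G$-Lipschitz, with $G,R\ge1$ and $\zeta\le1/2$. One can find $x$ with $f(x)\le\min_{\|u\|\le R}f(u)+\zeta$ using $O(R^{2/3}\log^2(GR^2/\zeta))$ oracle calls. Each call minimizes $f+\frac\lambda2\|\cdot-\bar x\|^2$ over the unit ball around some $\bar x$, with error $\lambda\delta^2/2$. The parameters satisfy $\Omega(\zeta/R)\le\lambda\le O(G)$ and $\delta=\Omega(\zeta/(\lambda R))$. Values of $f$ are used only to return the best iterate.

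**(F5)** (Johnson and Zhang, 2013, Theorem 1.) Let an $\alpha$-strongly convex function be an average of convex $\gamma$-smooth functions. One SVRG epoch, using one full gradient and $\lceil50\gamma/\alpha\rceil$ independent uniform components, halves the expected optimality gap.

**(F6)** (Schmidt et al., 2011, Proposition 4.) Run Nesterov's method on an $\alpha$-strongly convex, $\gamma$-smooth function, with gradient errors of norm at most $\zeta$ and initial gap $\Delta_0$. After $t$ steps the gap is at most $4(1-\sqrt{\alpha/\gamma})^t\Delta_0+4t^2\zeta^2/\alpha$.

## B Proof of Theorem 1: Convergence of RFLD

### B.1 Proof of Lemma 1

Write $H=H(m)$ and $H_j=H(m+z_j)$. The law $\nu_m$ is $\mu$-strongly log-concave on $\mathcal Z_k$, and $\mathbb Ez_j=0$ by symmetry. Hence (F1a) gives

$$\mathbb Ee^{\lambda a_i^\top z_j}\le e^{\lambda^2/(2\mu)}.\tag{3}$$

Differentiating $\Phi$ twice in a direction $v$ gives

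$$k\,v^\top\nabla^2\Phi(m)v=\mathbb E\sum_j\|v\|_{H_j}^2-\mathrm{Var}\Big(\sum_jv^\top\nabla U(m+z_j)\Big).\tag{4}$$

By (3), $\mathbb Ee^{|a_i^\top z_j|}\le(2e^{2/\mu})^{1/2}\le2$. With (1), this yields $\mathbb EH_j\preceq2H$, and hence the upper bound on $\nabla^2\Phi$.

By (F1d) on $\mathcal Z_k$, the variance in (4) is at most

$$\mathbb E\max_{w\in\mathcal Z_k}\sum_j\big(2v^\top H_jw_j-w_j^\top H_jw_j\big).$$

Therefore

$$k\,v^\top\nabla^2\Phi(m)v\ge\mathbb E\min_{w\in\mathcal Z_k}\sum_j\|v-w_j\|_{H_j}^2.$$

By (2) and (3), with probability at least $1-2Nke^{-\mu/50}\ge3/4$ we have $|a_i^\top z_j|\le1/5$ for all $i,j$. On this event $H_j\succeq\frac34H$ for every $j$. Also, $\sum_j\|v-w_j\|_H^2\ge k\|v\|_H^2$ because $\sum_jw_j=0$. Thus $\nabla^2\Phi\succeq\frac9{16}H$.

In particular, (4) is nonnegative. This gives $k^2\mathrm{Var}(v^\top g)\le2k\|v\|_H^2$, the covariance bound.

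The density proportional to $e^{-k\Phi}$ is $(k\mu/2)$-strongly log-concave and has mean $\mathbb E_\nu\theta$. By (F1b), $\|m^\star-\mathbb E_\nu\theta\|^2\le2d/(k\mu)\le2/\mu$.

Finally, let $x_0=\arg\min U$ and take expectations under $\nu_{m^\star}$. Convexity gives

$$U(m^\star)-U(x_0)\le\frac1k\mathbb E\sum_j\big[U(m^\star+z_j)-U(x_0)\big]\le\frac1k\mathbb E\sum_j\langle\nabla U(m^\star+z_j),\,m^\star-x_0+z_j\rangle.$$

The part involving $m^\star-x_0$ vanishes, since $\nabla\Phi(m^\star)=0$. Integration by parts on $\mathcal Z_k$ shows that the remainder is $(k-1)d/k$. ∎

### B.2 Proof of Lemma 2

We treat both cases together, taking a single offset and $\mathcal Z=\mathbb R^d$ in the second. The target $q$ has potential $\sum_jU(m+z_j)$ on $\mathcal Z$, and $\|\mathbb E_qz_j\|\le1/10$.

**Clipping the curvature.** Let $\tilde\ell_i$ equal $\ell$ on $[a_i^\top m-\frac15,a_i^\top m+\frac15]$, and continue it on each side by the second-order Taylor polynomial at the endpoint. Let $\tilde q$ be the target with these losses. It is still $\mu$-strongly log-concave, and

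$$|\ell'-\tilde\ell_i'|(a_i^\top m+u)\le(|u|-\tfrac15)_+.$$

By (F1c), Cauchy–Schwarz, (F1a) and (2),

$$\mathrm{KL}(q\|\tilde q)\le N\sum_{i,j}\mathbb E_q\big(|a_i^\top z_j|-\tfrac15\big)_+^2\le N^2ke^{-\mu/200}\le\beta^2/8.$$

Pinsker's inequality gives $\mathrm{TV}(q,\tilde q)\le\beta/4$.

**The Langevin chain.** In one round the server obtains a symmetric approximation $H$ of $H(m)$ with negligible error. The change of variables $w_j=H^{1/2}z_j$ preserves $\mathcal Z$. Since $|e^{\pm1/5}-1|<1/4$, the potential of $\tilde q$ becomes $\frac12\|w\|^2+\psi(w)$ with $\|\nabla^2\psi\|\le1/4$. All derivatives here are taken within $\mathcal Z$.

Let $w_0,\xi_0,\xi_1,\dots$ be independent standard Gaussians on $\mathcal Z$, with subscripts now denoting time, and set

$$w_{t+1}=(1-\eta)w_t-\eta\nabla\psi(w_t)+\sqrt{2\eta}\,\xi_t.$$

The initial KL divergence is polynomially bounded by (F1c). By (F2), a step $\eta\asymp\beta^2/(kd)$ and $T=O(\Lambda/\eta)$ steps give TV error at most $\beta/4$.

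**Delaying communication.** The server draws all the noise and sets $w^{0}_t=w_0$ for every $t$. In round $j+1$, it obtains $\nabla\psi(w^j_t)$ for all $t<T$, with negligible error $\zeta$. It then computes

$$w^{j+1}_{t+1}=(1-\eta)w^{j+1}_t-\eta\nabla\psi(w^j_t)+\sqrt{2\eta}\,\xi_t,\qquad w^{j+1}_0=w_0.$$

Since $\sum_{t\ge0}\eta(1-\eta)^t=1$,

$$\max_t\|w^{j+1}_t-w_t\|\le\tfrac14\max_t\|w^j_t-w_t\|+\zeta.$$

The initial discrepancy has polynomially bounded expectation. So $\mathbb E\|w^j_T-w_T\|$ is negligible after $j=O(\Lambda)$ rounds. By Markov's inequality, so is the probability that a transmitted number overflows.

Given all the noise except $\xi_{T-1}$, both $w^j_T$ and $w_T$ are Gaussian with covariance $2\eta I$. Their laws therefore differ in TV by at most $\mathbb E\|w^j_T-w_T\|/\sqrt{2\eta}$, which is negligible. Each message contains $O(Tkd)=\tilde O(d^4/\epsilon^4)$ numbers. ∎

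### B.3 Proof of Lemma 3

Let $D(x,m)=U(x)-U(m)-\langle\nabla U(m),x-m\rangle$. Put $u=\|x-m\|_{H(m)}$, so that $u\ge\|x-m\|$. By (1),

$$D(x,m)\ge u^2\int_0^1(1-t)e^{-tu}\,dt=e^{-u}+u-1.$$

Hence

$$\|x-m\|_{H(m)}\le1+D(x,m).\tag{5}$$

By Lemma 1, $\mathbb E_{\nu_m}\|g-\nabla\Phi(m)\|^2_{H(m)^{-1}}\le2d/k\le\beta/64$. Markov's inequality and Lemma 2 show that, with probability at least $1-2\beta$, the computed $g$ satisfies

$$\|g-\nabla\Phi(m)\|_{H(m)^{-1}}\le\tfrac14.$$

Assume this holds at every step, and let $m^+$ be the exact solution of $\nabla U(m^+)=\nabla U(m)-g/3$. The three-point identity gives

$$\langle g,m^+-m^\star\rangle=3\big[D(m^\star,m)-D(m^\star,m^+)-D(m^+,m)\big].$$

Integrating the Hessian bounds of Lemma 1 from $m$ to $m^+$ and from $m$ to $m^\star$ gives

$$0\le\Phi(m^+)-\Phi(m^\star)\le\langle\nabla\Phi(m),m^+-m^\star\rangle+2D(m^+,m)-\tfrac12D(m^\star,m).$$

By (5), replacing $\nabla\Phi(m)$ with $g$ changes the inner product by at most $\frac14[2+D(m^+,m)+D(m^\star,m)]$. Combining these facts and discarding a nonpositive multiple of $D(m^+,m)$, we obtain

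$$D(m^\star,m^+)\le\tfrac{11}{12}D(m^\star,m)+\tfrac16.$$

The gradient of $D(m^\star,\cdot)$ is polynomially bounded along the iterates. The negligible errors from rounding and from $\mathrm{Fit}$ therefore raise $1/6$ to at most $1/4$.

By Lemma 1, initially $D(m^\star,m)\le d+1$. The divergence thus stays below $d+4$, and it is at most $4$ after $\lceil12\Lambda\rceil$ steps. Since $D(m^\star,m)\ge\frac\mu2\|m-m^\star\|^2$, all requested minimizers, and $\arg\min U$, lie within $\sqrt d$ of $m^\star$. At the end,

$$\|m-\mathbb E_\nu\theta\|\le\sqrt{8/\mu}+\sqrt{2/\mu}\le1/10.\qquad∎$$

### B.4 Completing the proof

Consider the exact chain, in which Steps 2–4 are replaced by a draw from $\nu$. This is the chain of (F3) for $\pi$, with $\alpha=1$ and $h=1/(\mu-1)$. By (F1c), its initial KL divergence is at most $N^2/2$. After $\lceil2\mu\Lambda\rceil$ steps, its TV error is at most $\epsilon/4$.

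The map $y\mapsto\arg\min U$ is the proximal map of $h(F+\frac12\|\cdot\|^2)$. It is nonexpansive and fixes $\theta_{\rm MAP}$. By (F1a), (F1b) and (2), each iteration satisfies

$$\|y-\theta\|\le\sqrt d,\qquad\|\theta_{\rm new}-\arg\min U\|\le\sqrt d,$$

except with probability $O(\beta)$. The initial draw has norm $O(\sqrt{d\Lambda})$ except with probability $\beta$. Outside these events, all states and modes have norm $O(R+\mu\Lambda\sqrt d)=O(\Lambda^2R)$. By Lemma 3, so do all requested minimizers.

By Lemmas 2 and 3, an iteration of RFLD can be coupled to agree with an exact iteration, except with probability $O(\Lambda\beta)$. The total failure probability is $O(\mu\Lambda^2\beta)$, which is at most $\epsilon/2$ for large $C_1$. There are $O(\Lambda^2)$ iterations, and each calls $\mathrm{Fit}$ and $\mathrm{Local}$ $O(\Lambda)$ times. ∎

## C Proof of Theorem 2: Implementing the fits

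We must minimize $U$, given that its minimizer has norm at most $R'=\tilde O(R)$.

**Arbitrary shards.** Replace the quadratic in $U$ by a Huber function $Q$ that agrees with it on the ball of radius $R'+1$. Then $f=F+Q$ has the same minimizer and a polynomially bounded Lipschitz constant. It is strongly convex near the minimizer, so a negligible gap implies a negligible distance. By (F4), it suffices to implement each oracle call in $O(\Lambda)$ rounds.

Put $G=F+\frac\lambda2\|\cdot-\bar x\|^2$. In one round the server obtains $A\approx\nabla^2G(\bar x)$. By (1), $\frac13A\preceq\nabla^2G\preceq3A$ on the unit ball around $\bar x$. On that ball, iterate

$$x_{t+1}=\arg\min_x\Big\{\langle\nabla G(x_t),x\rangle+\tfrac32\|x-x_t\|_A^2+Q(x)\Big\}.$$

Each step takes one round. Let $x^\star$ minimize $G+Q$ on the ball. Comparing $x_{t+1}$ with $x_t+(x^\star-x_t)/9$ shows that the gap contracts by $8/9$, up to twice the gradient error. Thus $O(\Lambda)$ steps reach the accuracy required by (F4). One fit costs $\tilde O(R^{2/3})$ rounds.

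**Random shards.** Condition on the pooled data. In both cases of the theorem, the first shard is a uniformly random subset of size $n=N/S$. Let $J$ be a sufficiently large multiple of $\Lambda$. If $n<102J$, the condition number of $U$ is $\tilde O(S)$, and (F6) applies directly.

Otherwise put $\lambda=102JS$. The Moreau envelope of $U$ with parameter $\lambda$ is $\lambda$-smooth, is $\frac12$-strongly convex, and has the same minimizer as $U$. Its gradient at $y$ is $\lambda(y-\arg\min G)$, where $G=U+\frac\lambda2\|\cdot-y\|^2$. By (F6), it suffices to minimize $\tilde O(\sqrt S)$ such functions with negligible error.

Each $G$ is an average of $N$ convex components, with ratio $\gamma/\alpha\le1+N/\lambda$. So $J$ epochs of (F5) use at most $51J(1+N/\lambda)\le n$ sampled components.

Client 1 can generate $n$ independent uniform draws from the *pooled* data. Having used $j$ distinct observations, it repeats a uniformly chosen one with probability $j/N$. Otherwise it takes a random unused observation from its shard. It can therefore run the epochs locally, starting at the origin, with $O(1)$ rounds per epoch.

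An error $e$ in the full gradient makes the epoch an exact one for $G+\langle e,\cdot\rangle$, which has a negligible effect. For any $G$ independent of the split, the result is thus negligibly close to $\arg\min G$, except with negligible probability.

It remains to justify reusing the shard in later calls. We make two changes.

- Clients round each observation's contribution before summing. The totals received by the server then do not depend on the split.
- The server rounds each approximate minimizer of $G$ to an independently shifted grid. Its mesh $\zeta$ is negligible, and we run SVRG to a much smaller distance $\zeta'$.

Compare this with an ideal run that rounds the *exact* minimizers to the same grids. The ideal run is independent of the split, so the SVRG guarantee applies to each of its queries. Two points at distance $\zeta'$ round differently with probability at most $d\zeta'/\zeta$. By a union bound, the runs coincide except with negligible probability. Applying Theorem 1 to the ideal run, with accuracy $\epsilon/2$, finishes the proof. ∎

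**The radius in a well-specified model.** Suppose $\theta^\ast$ generates the labels. Then $\mathbb Ee^{F(\theta^\ast)-F(\theta)}=1$ for each $\theta$. Average this identity over the ball of radius $N+1$, which contains the ball of radius $1/N$ around $\theta_{\rm MAP}$. Since $F$ is $N$-Lipschitz, Markov's inequality gives, with probability at least $1-\epsilon$,

$$F(\theta^\ast)-F(\theta_{\rm MAP})\le1+d\log(N^2+N)+\log(1/\epsilon).$$

Optimality of the mode then gives $\|\theta_{\rm MAP}\|^2\le\|\theta^\ast\|^2+O(d\Lambda)$. Together with Theorems 2 and 3, this proves Corollary 1.

## D Proof of Theorem 3: Limits of delayed communication

### D.1 A hidden path

A path of *type* $(j,i)$ is a sequence of vertices $(u_j,\dots,u_i)$. Its edge in *layer* $l$ is the ordered pair $(u_{l-1},u_l)$.

The random graph $\mathcal G$ consists of a hidden path $(v_0,\dots,v_L)$ and $W$ decoy paths of each type $1\le j<i\le L$. All vertices are independent uniform unit vectors in $\mathbb R^{d-1}$.

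Client $s$ receives $v_0$ and an unordered multiset of edges. Each edge of layer $l$ appears in it $\mathrm{Poisson}(p_{s,l})$ times, independently across edges and clients. Suppose that $p_{s,l}\le p$, and that

$$\prod_{l\in I}(1-e^{-p_{s,l}})\le\tau$$

for every client $s$ and every set $I$ of $K$ consecutive layers.

**Lemma 4.** *Suppose $rK<L$ and $\tau+\sqrt{B/W}\le10^{-6}(e^pSL)^{-2}$. Let $\Pi$ be the transcript of an $r$-round protocol in which each client uploads at most $B$ bits. Then the law of $(\Pi,v_L)$ is within TV distance $0.01$ of a law under which $v_L$ is uniform and independent of $\Pi$.*

*Proof.* We may make all replies public and fix the shared and server randomness. Let $\Pi_t$ be the transcript of the first $t$ rounds.

**Factorization.** Let $\omega\in\mathbb N^L$ denote a client's counts of the hidden edges. For $J\subseteq[L]$, let $\omega_J$ be $\omega$ with the coordinates outside $J$ set to zero.

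Given $\mathcal G$ and a possible transcript $\Pi_t$, let $Q_{s,t}(\omega)$ be the probability that client $s$ gives its recorded replies when shown the recorded history. The probability is over its decoy counts and private coins. Put

$$Q^J_{s,t}=\mathbb E_\omega Q_{s,t}(\omega_J),\qquad \bar Q_{s,t}=Q^{[L]}_{s,t}.$$

In *world $J$*, only the hidden edges with layers in $J$ are handed out. Clients are independent given $\mathcal G$, so in that world $\Pi_t$ has conditional law $\prod_sQ^J_{s,t}$. The real world is $[L]$.

Define

$$\Delta_{s,t}=\sum_{i>tK}\mathbb E_\omega\big|Q_{s,t}(\omega_{[i]})-Q_{s,t}(\omega_{[i-1]})\big|,\qquad\eta=\frac{e^{-p}}{200S}.$$

Let $\mathcal C_t$ be the event that $\Delta_{s,t}\le\eta\bar Q_{s,t}$ for all $s$. The event $\mathcal C_0$ always holds.

Telescoping gives $|\bar Q_{s,t}-Q^{[tK]}_{s,t}|\le\Delta_{s,t}$. Now let $J=[i]\setminus\{j\}$ with $tK<j<i$. Deleting coordinate $j$ amounts to conditioning on $\omega_j=0$, an event of probability at least $e^{-p}$. Hence $|Q^J_{s,t}-Q^{[tK]}_{s,t}|\le e^p\Delta_{s,t}$, and on $\mathcal C_t$,

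$$Q^J_{s,t}\ge\Big(1-\frac1{100S}\Big)\bar Q_{s,t}.\tag{6}$$

**A detached piece is a decoy.** Fix $s,t$ and $J=[i]\setminus\{j\}$ with $1\le j<i$. Let $Y$ consist of $\Pi_{t-1}$ and client $s$'s reply in round $t$. In world $J$, the piece $(v_j,\dots,v_i)$ is exchangeable with the $W$ decoys of type $(j,i)$.

Let $X_0,\dots,X_W$ be client $s$'s count vectors on this piece and on those decoys. Let $\mathcal H=(\mathcal G,\omega_{[j-1]})$. The $X_l$ are independent given $\mathcal H$, so

$$(W+1)\,I(Y;X_0\mid\mathcal H)\le I(Y;X_0,\dots,X_W\mid\mathcal H)\le B.$$

For the last inequality, also condition on the other clients' inputs and coins. These are independent of the $X_l$ given $\mathcal H$, so the mutual information cannot decrease. After this conditioning, $Y$ is determined by the at most $B$ bits that client $s$ sends.

By Pinsker's inequality, the laws of $Y$ given $(\mathcal H,X_0)$ and given $\mathcal H$ have expected TV distance at most $\sqrt{B/W}$. Conditioning on $\omega_i=0$ increases this bound by at most a factor $e^p$. The triangle inequality gives

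$$\mathbb E_{\mathcal G,\omega}\sum_Y\big|Q_{s,t}(\omega_J)-Q_{s,t}(\omega_{J\setminus\{i\}})\big|\prod_{s'\ne s}Q^J_{s',t-1}\le4e^p\sqrt{B/W}.\tag{7}$$

**One round.** The quantities $\Delta_{s,t}$ and $\bar Q_{s,t}$ depend only on $(\mathcal G,Y)$. In the real world, $Y$ has conditional law $\bar Q_{s,t}\prod_{s'\ne s}\bar Q_{s',t-1}$. Therefore

$$\mathbb E\Big[\mathbf 1_{\mathcal C_{t-1}}\frac{\Delta_{s,t}}{\bar Q_{s,t}}\Big]\le\sum_{i>tK}\mathbb E_{\mathcal G,\omega}\sum_Y\mathbf 1_{\mathcal C_{t-1}}\big|Q_{s,t}(\omega_{[i]})-Q_{s,t}(\omega_{[i-1]})\big|\prod_{s'\ne s}\bar Q_{s',t-1}.$$

Fix $i$. For each $\omega$, the sum over $Y$ is at most $2$. So the vectors $\omega$ with no zero in the layers $(t-1)K<j\le tK$ contribute at most $2\tau$.

Every other vector has $\omega_j=0$ for some such $j$. With $J=[i]\setminus\{j\}$, we then have $\omega_{[i]}=\omega_J$ and $\omega_{[i-1]}=\omega_{J\setminus\{i\}}$. By (6) at time $t-1$, the product over $s'$ is at most $2\prod_{s'\ne s}Q^J_{s',t-1}$. Summing (7) over the $K$ choices of $j$, and then over $i$, yields

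$$\mathbb E\Big[\mathbf 1_{\mathcal C_{t-1}}\frac{\Delta_{s,t}}{\bar Q_{s,t}}\Big]\le L\big(2\tau+8Ke^p\sqrt{B/W}\big).$$

Apply Markov's inequality and a union bound over $s$ and over the first failing round. Since $rK<L$,

$$\Pr(\mathcal C_r^c)\le1600\,(e^pSL)^2\big(\tau+\sqrt{B/W}\big)\le0.002.$$

On $\mathcal C_r$, we have $\prod_sQ^{[rK]}_{s,r}\ge(1-S\eta)\prod_s\bar Q_{s,r}$. Thus the laws of $(\mathcal G,\Pi)$ in the real world and in world $[rK]$ differ by at most $0.002+S\eta<0.01$. In world $[rK]$, no client's input involves $v_L$. ∎

### D.2 Encoding the path in a posterior

Let $c_1$ be a small constant, and put

$$L=\big\lfloor c_1(d/\log^2N)^{1/3}\big\rfloor.$$

For part 2, replace $L$ by its minimum with $\lfloor c_1\sqrt{S/\log N}\rfloor$. If $c_0$ is small relative to $c_1$, then $r\lceil\log_2N\rceil<L$. Set

$$\Gamma=12\log N,\qquad M=\lceil10^5L^2\log N\rceil,\qquad W=\big\lfloor n/(4ML^3)\big\rfloor.$$

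The graph has at most $n/(4M)$ edges and at most $N$ vertices. Below, $o(1)$ refers to $d\to\infty$.

Identify $\mathbb R^{d-1}$ with the orthogonal complement of a unit vector $e_0\in\mathbb R^d$. An edge $(u,u')$ gives the covariate $\frac13(u'-u+e_0)$. We also use two *anchor* covariates,

$$e_0\qquad\text{and}\qquad\tfrac12\Big(\frac{v_0}{3L}-e_0\Big).$$

All these vectors lie in the unit ball. Define

$$\theta^\ast=\Gamma e_0+6L\Gamma\sum_{j=0}^Lv_j.$$

**Margins.** Given a vertex $u$, its inner products with the other $v_j$ are independent and sub-Gaussian with variance proxy $1/(d-1)$. Hence

$$\big|u^\top\theta^\ast-6L\Gamma\,\mathbf 1\{u\text{ is hidden}\}\big|\le\Gamma/4\tag{8}$$

fails with probability at most $2\exp\big(-\frac{d-1}{1152L^2(L+1)}\big)\le N^{-2}$. So (8) holds for all vertices with probability $1-o(1)$.

On this event, $\|\theta^\ast\|^2\le76L^3\Gamma^2\le d$. Moreover, every edge or anchor covariate $a$ satisfies $a^\top\theta^\ast\ge\Gamma/6=2\log N$. All $N$ labels are then $+1$, except with probability $1/N$.

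**The posterior points towards $v_L$.** Call the data *good* if (8) holds for all vertices, all labels are $+1$, each anchor appears at least $N/8$ times, and each hidden edge appears at least $M$ times. Let

$$\mathcal A=\big\{\theta:\ \|\theta\|\le3\sqrt d,\ \ v_L^\top\theta\ge\tfrac12L\log N\big\}.$$

We claim that good data satisfy $\pi(\mathcal A)=1-o(1)$.

Let $Z=\mathbb E_{\theta\sim\mathcal N(0,I)}e^{-F(\theta)}$. The variational bound with $\mathcal N(\theta^\ast,I)$, together with $\ell(t)\le e^{-t}$, gives

$$-\log Z\le\tfrac12\|\theta^\ast\|^2+N\cdot N^{-2}e^{1/2}\le\tfrac12\|\theta^\ast\|^2+1.$$

Consequently,

$$\pi\big(F>\|\theta^\ast\|^2\big)\le e^{1-\Gamma^2/2},\qquad\pi\big(\|\theta\|>3\sqrt d\big)\le e^{1+d/2-2d}.$$

Take any $\theta$ with $F(\theta)\le\|\theta^\ast\|^2$. Each anchor has loss at most $8d/N\le\frac12N^{-1/2}$. This forces

$$e_0^\top\theta\ge\tfrac12\log N,\qquad v_0^\top\theta\ge3L\,e_0^\top\theta.$$

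Summing $\ell(t)\ge-t$ over the hidden edges gives

$$\|\theta^\ast\|^2/M\ge-\tfrac13(v_L-v_0+Le_0)^\top\theta.$$

Therefore $v_L^\top\theta\ge L\log N-3\|\theta^\ast\|^2/M\ge\frac12L\log N$, which proves the claim.

In contrast, any vector independent of $v_L$ lies in $\mathcal A$ with probability $o(1)$, by concentration on the sphere.

### D.3 Assigning the data

**Non-IID clients.** Let $p=\log(100L)$. Client 1 has rate $p$ on odd layers, client 2 has rate $p$ on even layers, and all other rates are zero. Thus we may take $K=2$ and $\tau=0$.

Let $\mathcal P_s$ put mass $2M/n$ on each distinct edge that client $s$ receives. Divide the remaining mass, which is at least $1/2$, equally between the anchors. Each client can sample its $n$ covariates privately from its input.

With probability at least $0.99$, every hidden edge is received by some client. Chernoff bounds then show that the data are good with probability at least $0.99-o(1)$.

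**IID clients.** Let $\mathcal P$ put mass $1/(4n)$ on every edge of $\mathcal G$, and divide the rest equally between the anchors. Each hidden edge appears $S/4\ge2M$ times in expectation. By Chernoff bounds, the data are good with probability $1-o(1)$.

To simulate these data, set every rate to $p=1/2$. Take $K=\lceil\log_2N\rceil$, so that $\tau=1/N$ is valid. Each client adds independent Poisson numbers of anchors, with means $2n$ times their masses, and shuffles its collection.

Given $\mathcal G$, the result is an IID sequence from $\mathcal P$ whose length is an independent $\mathrm{Poisson}(2n)$ variable. The client keeps the first $n$ terms. The probability that some client has too few is at most $Se^{-n/4}=o(1)$.

**Conclusion.** In both cases $e^p\le100L$ and $L^{13}\log N\le d^{13/3}$. The assumption $n\ge BS^4d^5$ therefore gives

$$(e^pSL)^4\,B/W=O(L^{13}\log N/d^5)=o(1).$$

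Also $(e^pSL)^2\tau=o(1)$, so Lemma 4 applies for large $d$.

Run the sampling protocol on the simulated covariates, with all labels set to $+1$. By Lemma 4, its output lies in $\mathcal A$ with probability at most $0.01+o(1)$. This experiment is within TV distance $o(1)$ of the well-specified one. In the latter, therefore,

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat\theta\mid\text{shards}),\pi\big)\ge\mathbb E\,\pi(\mathcal A)-\Pr(\hat\theta\in\mathcal A)\ge0.98-o(1).$$

Discard the graphs that violate (8), which have probability $o(1)$. By averaging, some fixed choice of $\theta^\ast$ and $\mathcal P_1,\dots,\mathcal P_S$ has error at least $0.9$. ∎
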